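\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\textbf{The cost of dimension in uniform in bandwidth bounds for kernel and local polynomial regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} Uniform in bandwidth bounds are usually derived from a Vapnik--Chervonenkis condition, which for radial kernels on $\R^d$ leads to a constant of order $\sqrt d$. We determine the true order of this constant for regression with an arbitrary design and independent sub-Gaussian errors. Let the profile $k$ of the kernel be nonincreasing, compactly supported and Lipschitz near the origin, with modulus of continuity $\omega_k$. Simultaneously for all locations and bandwidths, the weighted error sums behind local polynomial estimators are at most of order $\sqrt m\,\omega_k(m^{-1/2})\sqrt{N\log(en/N)}$. Here $m=\min(d,n)$ and $N$ is the number of design points in the window. For each such kernel the factor $\sqrt m\,\omega_k(m^{-1/2})$ is sharp for the worst design. In particular, the dimension costs nothing exactly when $k$ is Lipschitz. For kernel sums based on the $\ell_r$ norm, $1\le r<\infty$, the sharp factor is $\sqrt m\,\omega_k(m^{-1/\max(r,2)})$, provided that $r$ is even, or $k$ is Lipschitz, or $d\ge n$.
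\end{quote}

\section{Introduction}

Let $x_1,\ldots,x_n$ be points of $\R^d$ and suppose that we observe $Y_i=g(x_i)+\varepsilon_i$, where the errors are independent and centered. A radial kernel is a function $K(u)=k(\|u\|)$, and we call $k$ its profile. The stochastic error of the Nadaraya--Watson estimator of $g(x)$ with bandwidth $h$ is the ratio of
$$
\sum_{i=1}^n\varepsilon_iK\Big(\frac{x_i-x}{h}\Big)
$$
to the sum of the weights. For local polynomial estimators the same sums appear, with an extra polynomial factor. Since $h$ is normally chosen from the data, and may vary with $x$, one needs to bound these sums for all $x$ and $h$ at once.

For the kernel density estimator $\widehat f_{n,h}$ of a bounded density, Einmahl and Mason \cite{EM} extended a result of Gin\'e and Guillou \cite{GG} by showing that, with probability one,
\begin{equation}\label{EM}
\limsup_{n\to\infty}\ \sup_{c\log n/n\le h^d\le1}\frac{\sqrt{nh^d}\,\|\widehat f_{n,h}-\E\widehat f_{n,h}\|_\infty}{\sqrt{|\log h^d|\vee\log\log n}}<\infty .
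\end{equation}
Dony, Einmahl and Mason \cite{DEM} carried this over to a larger class of processes. They deduced uniform in bandwidth consistency of univariate local polynomial estimators under a continuous positive design density. A window of radius $h$ then contains of order $N=nh^d$ observations, so these results say that a kernel sum fluctuates by at most a constant times $\sqrt{N\log(n/N)}$, apart from the iterated logarithm.

The proofs rest on a polynomial bound for the covering numbers of the translates and dilates of $K$. Conditions of this Vapnik--Chervonenkis (VC) type also underlie later finite sample results, such as those of Kim, Shin, Rinaldo and Wasserman \cite{KSRW} for arbitrary distributions and of Portier \cite{Po}. For a monotone Euclidean radial kernel the VC index is of order $d$. The resulting constant is of order $\sqrt d$ whatever the profile, and in infinite dimension the method gives nothing. For functional data one imposes instead an entropy condition on the set of locations; see \cite{FLTV}.

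The purpose of this paper is to find out what the dimension really costs. Let $N(x,h)$ be the number of design points in the open ball with center $x$ and radius $h$. For standard normal errors put
\begin{equation}\label{A}
A(k,d,n)=\sup_{x_1,\ldots,x_n}\E\sup_{x,h:\,N(x,h)\ge1}\frac{\big|\sum_i\varepsilon_iK((x_i-x)/h)\big|}{\sqrt{N(x,h)\log(en/N(x,h))}} .
\end{equation}
Suppose that $k$ is nonincreasing, vanishes on $[1,\infty)$ and is Lipschitz near $0$, with $k(0)=1$. For the Euclidean norm we shall prove that
\begin{equation}\label{formula}
A(k,d,n)\asymp\sqrt m\;\omega_k\big(m^{-1/2}\big),\qquad m=\min(d,n).
\end{equation}
Thus the VC constant is too large by exactly the modulus of continuity of the profile at scale $m^{-1/2}$. It is of the right order for the uniform kernel, while for the Epanechnikov kernel the constant does not grow with $d$ at all. We also treat $\ell_r$ norms. There a dimension-free constant exists if and only if $k$ is Lipschitz and $r\le2$.

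The difficulty lies in the normalization, which counts only the points in the window itself. In high dimension a slightly larger ball may contain the whole sample, so the window cannot be enlarged when it is discretized. We overcome this by a sharp bound for positive parts of linear forms that vanish at most design points (Proposition 1). The closest results known to us come from learning theory. Srebro, Sridharan and Tewari \cite{SST} obtained localized dimension-free bounds for smooth losses, with additional powers of $\log n$. Larsen and Schalburg \cite{LS} found the sharp logarithm in margin bounds for half-spaces, where the points within a margin are counted as well. Li et al.\ \cite{Li} gave nearly tight bounds for sparsely activated networks. Proposition 1 needs no margin and loses no logarithm. Its proof uses Talagrand's ellipsoid theorem to sum over scales, in the spirit of Gu\'edon and Rudelson \cite{GR}.

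The general results are stated in Section 2 and proved in Section 3. Section 4 applies them to local polynomial estimators. The tools that we borrow are collected in the Appendix.

\section{General results}

Let $1\le r<\infty$ and $1\le d\le\infty$. We write $\|\cdot\|$ for the norm of $E=\ell_r^d$, and $|\cdot|$ for any Euclidean or Hilbert norm. The design $x_1,\ldots,x_n\in E$ is arbitrary, and ties are allowed. The errors are independent and satisfy
\begin{equation}\label{sg}
\E\exp(s\varepsilon_i)\le\exp(s^2/2),\qquad s\in\R .
\end{equation}
We shall use the following conditions on the profile $k:[0,\infty)\to\R$:\smallskip

(K.i) $k$ is nonincreasing, $k(0)=1$ and $k(s)=0$ for $s\ge1$;\smallskip

(K.ii) for some $\kappa\ge1$, $k$ is $\kappa$-Lipschitz on $[0,1/\kappa]$.\smallskip

\noindent Let $\omega_k(s)=\sup\{|k(a)-k(b)|:|a-b|\le s\}$, and set
$$
m=\min(d,n),\qquad\delta=m^{-1/(r\vee2)},\qquad\Gamma=\sqrt m\,\delta,\qquad\Lambda=\sqrt m\,\omega_k(\delta).
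$$
Under (K.i) we have $1\le\lceil1/\delta\rceil\omega_k(\delta)$, and therefore $1\le\Gamma\le2\Lambda$. Note that $\Gamma=1$ if $r\le2$.

Fix a degree $p\ge0$. \emph{If $r>2$ we always take $p=0$.} Let $\mathcal P_p$ be the Hilbert space of polynomials $Q(u)=\sum_{l=0}^p\ip{c_l}{u^{\otimes l}}$ with symmetric Hilbert--Schmidt coefficients, normed by $|Q|^2=\sum_l|c_l|^2$. Then $|Q(u)|\le\sqrt{p+1}\,|Q|$ whenever $\|u\|\le1$. For $x\in E$ and $h>0$ write $u_i=(x_i-x)/h$, $N=N(x,h)=\#\{i:\|u_i\|<1\}$, and
$$
\eta_n(x,h)=\sup_{Q\in\mathcal P_p,\ |Q|\le1}\Big|\sum_{i=1}^n\varepsilon_i\,k(\|u_i\|)\,Q(u_i)\Big| .
$$
We interpret $0\log(1/0)$ as $0$.

\begin{theo}
Assume (K.i) and (K.ii). There are constants $c,C>0$, depending only on $r$, $p$ and $\kappa$, with the following properties.

(a) Suppose that $r$ is an even integer, or that $d\ge n$, or that $k$ is $\kappa$-Lipschitz on $[0,\infty)$. Then for every design and every $t>0$, with probability at least $1-e^{-t}$,
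\begin{equation}\label{upper}
\eta_n(x,h)\le C\Big(\Lambda\sqrt{N\log(en/N)}+\sqrt{Nt}\Big)\quad\text{for all }x\in E,\ h>0 .
\end{equation}

(b) For all $r$, $d$ and $n$ there is a design such that, for standard normal errors,
$$
\E\sup_{x,h}\Big|\sum_{i=1}^n\varepsilon_ik(\|u_i\|)\Big|\ge c\Lambda\sqrt n .
$$
\end{theo}

Define $A(k,d,n)$ by (\ref{A}) with the norm of $E$. Since $N\log(en/N)\le n$, part (b) gives $A\ge c\Lambda$. Integrating (\ref{upper}) gives $A\le C\Lambda$ in the cases listed in (a). This yields the first assertion below, and in particular (\ref{formula}). The second follows because $\Lambda\ge\Gamma/2$, and because $\omega_k(m^{-1/2})=O(m^{-1/2})$ holds exactly for Lipschitz $k$.

\begin{cor}
Assume (K.i) and (K.ii). In each case of Theorem 1(a),
$$
A(k,d,n)\asymp\sqrt m\,\omega_k\big(m^{-1/(r\vee2)}\big).
$$
For every $1\le r<\infty$, $\sup_{d,n}A(k,d,n)$ is finite if and only if $r\le2$ and $k$ is Lipschitz.
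\end{cor}

For example, let $k(s)=(1-s^2)^\alpha1\{s<1\}$ with $\alpha\ge0$, and let $r$ be even. Then $A\asymp m^{1/2-(\alpha\wedge1)/r}$. We do not know whether the upper bound persists when $r$ is not even, $d<n$ and $k$ is not Lipschitz.

When the profile is flat at the edge of its support, points near the boundary of the window can be discounted. For $q\ge1$ let
$$
V=V(x,h)=\sum_{i:\,\|u_i\|<1}(1-\|u_i\|)^{2q-2} .
$$
Thus $V\le N$, with equality for $q=1$. In the next result $k$ may change sign.

\begin{theo}
Let $r\le2$ and $q\ge1$. Let $k$ be a Lipschitz function vanishing on $[1,\infty)$, with
\begin{equation}\label{Kq}
|k'(s)|\le(1-s)^{q-1}\quad\text{for almost all }s\in(0,1).
\end{equation}
Then for every design and every $t>0$, with probability at least $1-e^{-t}$,
$$
\eta_n(x,h)\le C\sqrt{V\big(\log(en/V)+t\big)}\quad\text{for all }x\in E,\ h>0,
$$
where $C$ depends only on $r$, $p$ and $q$.
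\end{theo}

Theorem 1 also improves the moment bound from which (\ref{EM}) is derived. The square root of the VC exponent is replaced by $\Lambda$.

\begin{cor}
Let $r=2$ and $d<\infty$, and let $k$ be right continuous and satisfy (K.i) and (K.ii). Let $X,X_1,\ldots,X_n$ be i.i.d.\ with any distribution. If $d\log(en)/n\le\sigma\le1$, then
$$
\E\sup\Big|\sum_{i=1}^n\Big\{K\Big(\frac{X_i-x}h\Big)-\E K\Big(\frac{X-x}h\Big)\Big\}\Big|\le C\Lambda\sqrt{n\sigma\log(e/\sigma)} .
$$
The supremum is over all $(x,h)$ with $\PP\{\|X-x\|<h\}\le\sigma$, and $C$ depends only on $\kappa$.
\end{cor}

\paragraph{Remark.}
The logarithm in (\ref{upper}) is needed for every $N$, already when $d=1$. To see this, take $\lfloor n/N\rfloor$ distant clusters of $N$ coincident points. Also, $A$ is a worst case over designs, normalized by the window count. For a particular design, a bound in terms of the exact variance may be smaller.

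\section{Proofs of Theorems 1 and 2}

Throughout, $C$ and $c$ denote positive constants depending at most on $r$, $p$, $q$ and $\kappa$. Let $\gamma_1,\ldots,\gamma_n$ be independent standard normal variables. For $T\subset\R^n$ and $0<\sigma\le1$ put
$$
\W(T)=\E\sup_{a\in T}\Big|\sum_i\gamma_ia_i\Big|,\qquad\psi(\sigma)=\sqrt{n\sigma\log(e/\sigma)} .
$$
The function $\psi$ is increasing and concave. For a fixed design all our suprema are taken over subsets of $\R^n$, so they are measurable.

\subsection{Positive parts of linear forms}

\begin{prop}
Let $z_1,\ldots,z_n$ lie in the unit ball of a Hilbert space, and let $q\ge1$ and $0<\sigma\le1$. Let $T$ be the set of all vectors $v^q=(v_i^q)_{i\le n}$, where
$$
v_i=\ip w{z_i}_+1\{i\le J\},\qquad|w|\le1,\quad0\le J\le n,\qquad\sum_{i:\,v_i>0}v_i^{2q-2}\le n\sigma .
$$
Then $\W(T)\le C\psi(\sigma)$, where $C$ depends only on $q$.
\end{prop}

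\noindent\textit{Proof.} We may assume that the $z_i$ span the space, so that $Z:y\mapsto(\ip y{z_i})_i$ is injective. Let $L=\lceil\log_2(2/\sigma)\rceil$. Take $(w,J)$ as in the statement and put $u=Zw$.

We proceed in stages $j=0,1,\ldots$. An object built at stage $j$ is called \emph{admissible} if it takes at most $\exp(C2^j)$ values as $(w,J)$ varies. We have $|v^q|^2\le n\sigma$. By Inequality A.1(a) it therefore suffices to construct admissible vectors $a^j\in\R^n$ with
\begin{equation}\label{goal}
\sum_{j\ge0}2^{j/2}|v^q-a^j|\le C\sqrt{n\sigma L}.
\end{equation}
For $s>0$ let $\lceil s\rceil_2$ be the least number $2^i$, $i\in\mathbb Z$, which is at least $s$.\smallskip

\noindent\textit{Step 1. Reduction to a spectral band.} Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Z^*Z$, padded with zeros. Their sum is at most $n$, so the numbers $\mu_l=2^l\lambda_{2^l}$ satisfy $\sum_{l\ge0}\mu_l\le2n$. Let $H_l$ be spanned by the eigenvectors with indices in $[2^l,2^{l+1})$, and let $w^l$ be the component of $w$ in $H_l$. For $b\ge0$ let $\Pi_b$ be the projection onto the sum of the $H_l$ with $(b-1)L\le l<(b+2)L$. Set
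$$
\rho_l=\big\lceil|w^l|\vee2^{-l}\big\rceil_2,\qquad R_b=\big\lceil|\Pi_bw|\vee2^{-b}\big\rceil_2,\qquad n_b=\sum_i|\Pi_bz_i|^2 .
$$
The numbers $\rho_l$ and $R_b$ take at most $l+1$ and $b+1$ values. Each $H_l$ lies in the range of at most three of the $\Pi_b$, so
\begin{equation}\label{energy}
\sum_l\rho_l^2\le C,\qquad\sum_bR_b^2\le C,\qquad\sum_bn_b\le3n .
\end{equation}

At stage $j$ we use $b=b(j)=\lfloor j/L\rfloor$. For $l<(b-1)L$, replace $w^l$ by a nearest point of a fixed $2^{l-j}\rho_l$-net of the ball of radius $\rho_l$ in $H_l$. There are at most $(l+1)(3\cdot2^{j-l})^{2^l}$ possibilities for this point. Hence the sum $w_j'$ of these points is admissible.

Put $\alpha_j=|Z(w-\Pi_bw-w_j')|$. The norm of $Z$ on $H_l$ is at most $2^{-l/2}\sqrt{\mu_l}$, and every $H_l$ outside the range of $\Pi_b$ has $|l-j|>L$. Therefore
$$
2^{j/2}\alpha_j\le\sum_{l:\,|l-j|>L}2^{-|l-j|/2}\rho_l\sqrt{\mu_l} .
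$$
Summing over $j$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{alpha}
\sum_j2^{j/2}\alpha_j\le C2^{-L/2}\sqrt n\le C\sqrt{n\sigma}.
\end{equation}

\noindent\textit{Step 2. A coordinatewise approximation.} On the range of $\Pi_b$ consider the norm $\|\cdot\|_b$ whose unit ball is
$$
\Big\{y:\ \sum_i\big(|\ip y{z_i}|-2\sqrt L\big)_+^2\le\sigma n_b\Big\}.
$$
If $\Pi_b=0$ there is nothing to approximate; otherwise $n_b>0$. Let $G$ be a standard normal vector in this range. Since $|\Pi_bz_i|\le1$ and $\E(|\gamma_1|-s)_+^2\le e^{-s^2/2}$, the variable
$$
\Xi=\frac1{\sigma n_b}\sum_i\big(|\ip G{z_i}|-2\sqrt L\big)_+^2
$$
has mean at most $1$. Moreover $\|G\|_b\le1\vee\sqrt\Xi$, so $\E\|G\|_b\le2$.

Apply Proposition A.1 to the point $\Pi_bw/R_b$. It provides admissible vectors $w_j''$ such that $s_j=\|\Pi_bw-w_j''\|_b$ satisfies
\begin{equation}\label{sj}
\sum_{j:\,b(j)=b}2^js_j^2\le CR_b^2 .
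\end{equation}
Let $\tilde u=\tilde u^j$ be the vector $Z(w_j'+w_j'')$ with its coordinates truncated to $[-1,1]$. It is admissible. By the definition of $\|\cdot\|_b$ there is a nonnegative vector $\xi=\xi^j$ such that
$$
|u_i-\tilde u_i|\le2\sqrt L\,s_j+\xi_i\quad(i\le n),\qquad|\xi|\le\beta_j:=\alpha_j+s_j\sqrt{\sigma n_b}.
$$
Each value of $b$ is used at $L$ stages. Thus (\ref{energy})--(\ref{sj}) give
\begin{equation}\label{beta}
\sum_j2^{j/2}\beta_j\le C\sqrt{n\sigma}+C\sqrt{\sigma L}\sum_bR_b\sqrt{n_b}\le C\sqrt{n\sigma L}.
\end{equation}

We next regularize the thresholds $2\sqrt Ls_j$. The numbers $\theta_j=2^{j/2+1}\sqrt Ls_j+R_{b(j)}$ satisfy $\sum_j\theta_j^2\le CL$. Define
$$
\delta_j=\Big\lceil2^{-j/2}\sup_{i\ge0}2^{-|i-j|/4}\theta_i\Big\rceil_2 .
$$
Then $|u_i-\tilde u_i|\le\delta_j+\xi_i$ for all $i\le n$, and
\begin{equation}\label{deltaj}
\delta_j\ge2^{-j/2}R_{b(j)}\ge2^{-3j/2},\qquad\sum_j2^j\delta_j^2\le CL,\qquad\delta_{j+i}\le2^{1-i/4}\delta_j\quad(i\ge0).
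\end{equation}

\noindent\textit{Step 3. Refinement on the detected support.} Round $J$ down to a multiple $J_j$ of $\lceil n2^{-2^j}\rceil$. Then $J_j$ is admissible and $J-J_j\le n2^{-2^j}$. Let
$$
D=\{i\le J_j:\tilde u_i>4\delta_j\}.
$$
This set is empty if $\delta_j\ge1$, and $\delta_j$ can take at most $2j$ smaller values. So $D$ is admissible. Consider the operators
$$
B_jy=\big(\tilde u_i^{\,q-1}\ip y{z_i}1\{i\in D\}\big)_i,\qquad By=\big(v_i^{q-1}\ip y{z_i}1\{v_i>0\}\big)_i .
$$
The first is admissible. The second does not depend on $j$, and $\|B\|_{HS}^2\le n\sigma$.

If $i\in D$ and $\xi_i\le\delta_j$, then $v_i\ge\tilde u_i/2>0$. At most $\beta_j^2/\delta_j^2$ indices have $\xi_i>\delta_j$. It follows that $B_j=\Delta B+B'$, where $\Delta$ is diagonal with entries in $[0,2^{q-1}]$ and $\|B'\|_{HS}\le\beta_j/\delta_j$. By Lemma A.1, in whose notation we write $e_j$, the image of the unit ball under $B_j$ can be covered by $144^{2^j}$ balls of radius
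$$
2^{q-1}e_j(B)+C2^{-j/2}\beta_j/\delta_j .
$$

For each possible operator $B_j$, fix a covering of this image by $144^{2^j}$ balls of the least possible common radius. It depends on $B_j$ alone. Let $\zeta$ be a center nearest to $B_j\Pi_bw/R_b$, and define $\hat u_i$ for $i\in D$ by
$$
\tilde u_i^{\,q-1}\hat u_i=(B_jw_j'+R_b\zeta)_i .
$$
Using $|B_jy|\le|Zy|$ and the first inequality in (\ref{deltaj}), we obtain
\begin{equation}\label{refine}
\Big(\sum_{i\in D}\tilde u_i^{\,2q-2}(u_i-\hat u_i)^2\Big)^{1/2}\le\alpha_j+|B_j\Pi_bw-R_b\zeta|\le C\beta_j+CR_be_j(B).
\end{equation}
Finally put $a_i^j=\min\{(\hat u_i)_+,2\tilde u_i\}^q$ for $i\in D$, and $a_i^j=0$ otherwise. The vector $a^j$ is admissible.\smallskip

\noindent\textit{Step 4. Summation.} For $i\in D$ we have $v_i\le\min(1,2\tilde u_i+\xi_i)$, and so
$$
|v_i^q-a_i^j|\le q\xi_i+q(2\tilde u_i)^{q-1}|u_i-\hat u_i| .
$$
For $i\le J_j$ outside $D$ we have $v_i\le5\delta_j+\xi_i$. In that case either $v_i\le10\delta_j$ or $v_i^q\le2\xi_i$. Adding the indices $i>J_j$ and using (\ref{refine}), we find
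$$
|v^q-a^j|\le C\beta_j+CR_{b(j)}e_j(B)+\Big(\sum_iv_i^{2q}1\{v_i\le10\delta_j\}\Big)^{1/2}+\sqrt{n\min(\sigma,2^{-2^j})}.
$$

Multiply by $2^{j/2}$ and sum over $j$. Each of the four terms contributes at most $C\sqrt{n\sigma L}$. For the first this is (\ref{beta}). For the second use the Cauchy--Schwarz inequality, $\sum_jR_{b(j)}^2\le CL$ and Lemma A.1. For the fourth split the sum at $2^j=L$. The third contributes at most
$$
\Big(\sum_j2^j\delta_j^2\Big)^{1/2}\Big(\sum_{i:\,v_i>0}v_i^{2q-2}\sum_{j:\,v_i\le10\delta_j}\frac{v_i^2}{\delta_j^2}\Big)^{1/2}.
$$
By (\ref{deltaj}) the first factor is at most $C\sqrt L$, and the innermost sum is bounded by a constant. This proves (\ref{goal}). $\Box$

\subsection{From balls to half-spaces}

The next lemma linearizes the distance near a given origin, for all bandwidths at once.

\begin{lem}
Let $y_1,\ldots,y_n\in E$. There are vectors $z_1,\ldots,z_n$ in the unit ball of a Hilbert space and a number $M$, $r\le M\le C\Gamma$, with the following property. Whenever $\|x\|\le5h$, there is a $w$ with $|w|\le1$ such that
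$$
1-\|x-y_i\|^r/h^r=M\ip w{z_i}\quad\text{for all $i$ with }\|y_i\|<6h .
$$
\end{lem}

\noindent\textit{Proof.} We first show that for real $s$ and $t$,
\begin{equation}\label{scalar}
|s-t|^r=|s|^r+|t|^r+c_r\ip{R(s)}{R(t)}+\sum_\nu a_\nu(s)b_\nu(t).
\end{equation}
Here $c_r\in\R$, $R$ is Hilbert space valued with $|R(s)|\le|s|^{r/2}$, and the sum is finite. Its terms satisfy $|a_\nu(s)|\le C|s|^{r-\alpha_\nu}$ and $|b_\nu(t)|\le|t|^{\alpha_\nu}$ with $1\le\alpha_\nu\le r-1$.

For even $r$ this is the binomial theorem. Otherwise write $r=2l+\beta$ with $l$ an integer and $0<\beta<2$. Let $\phi(s)=|s|^r$ and
$$
F(s,t)=\phi(s-t)-\sum_{j=0}^l\frac{s^j}{j!}\phi^{(j)}(-t)-\sum_{j=0}^l\frac{(-t)^j}{j!}\phi^{(j)}(s).
$$
For $j\le l$ we have $\partial_s^jF(0,t)=\partial_t^jF(s,0)=0$. Moreover $\partial_s^l\partial_t^lF$ is a constant multiple of $|s|^\beta+|t|^\beta-|s-t|^\beta$. By Schoenberg \cite{Sch}, the last expression equals $2\ip{R_0(s)}{R_0(t)}$ for a continuous curve $R_0$ in a Hilbert space; one may take fractional Brownian motion. Let $R$ be the $l$-fold integral of $R_0$ from $0$. Then $F(s,t)=c_r\ip{R(s)}{R(t)}$, which gives (\ref{scalar}).

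Now sum (\ref{scalar}) over the coordinates of $x$ and $y_i$. The term with exponent $\alpha=\alpha_\nu$ becomes a pairing between $\ell_{r/(r-\alpha)}^d$ and $\ell_{r/\alpha}^d$. The $n$ vectors on the second side span a space of dimension at most $m$. By Lemma A.2 the pairing can be written as an inner product, at the cost of a factor $m^{|1/2-\alpha/r|}\le\Gamma$. We arrive at
$$
\|x-y_i\|^r=\|x\|^r+\sum_\nu\ip{A_\nu(x)}{B_{\nu,i}},\qquad|A_\nu(x)|\le C\Gamma\|x\|^{r-\alpha_\nu},\quad|B_{\nu,i}|\le\|y_i\|^{\alpha_\nu}.
$$
The sum has at most $C$ terms, taken in Hilbert spaces $\mathcal H_\nu$. It now includes the exponents $r/2$ and $r$, and every $\alpha_\nu$ is at least $1/2$.

Form the orthogonal sum of $\R$ and of copies $\mathcal H_{\nu,\rho}$ of the $\mathcal H_\nu$, indexed by $\rho\in\{2^j:j\in\mathbb Z\}$. Let $z_i$ have real coordinate $1$. If $\rho/2<\|y_i\|\le\rho$, give it the component $\rho^{-\alpha_\nu}B_{\nu,i}$ in $\mathcal H_{\nu,\rho}$. Let $w$ have real coordinate $1-\|x\|^r/h^r$ and, for each $\rho<12h$, the component $-\rho^{\alpha_\nu}h^{-r}A_\nu(x)$ in $\mathcal H_{\nu,\rho}$. All other components are zero.

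Then $\ip w{z_i}=1-\|x-y_i\|^r/h^r$ whenever $\|y_i\|<6h$. Also $|z_i|\le C$ and
$$
|w|^2\le C+C\Gamma^2\sum_\nu\sum_{\rho<12h}(\rho/h)^{2\alpha_\nu}\le C\Gamma^2 .
$$
Rescaling $w$ and the $z_i$ completes the proof. $\Box$\medskip

For a function $f$ on $[0,\infty)$ that vanishes on $[1,\infty)$, define
$$
\mathcal S(f,\sigma)=\Big\{\big(f(\|u_i\|^r)Q(u_i)\big)_{i\le n}:\ V(x,h)\le n\sigma,\ |Q|\le1\Big\}.
$$
Given an index $a$, relabel the design so that $\|x_i-x_a\|$ is nondecreasing in $i$. Let $T_a(f,\sigma)$ be the set of all vectors $(f(\|u_i\|^r)1\{i\le J\})_{i\le n}$ with
\begin{equation}\label{chart}
\|x-x_a\|\le5h,\qquad\|x_J-x_a\|<6h,\qquad V(x,h)\le n\sigma .
\end{equation}

\begin{lem}
Suppose that $|f(t)|\le\Theta(1-t)^{q-1}$ on $[0,1)$, and that $\W(T_a(f,\sigma))\le\Theta\psi(\sigma)$ for all $a$ and $\sigma$. Then $\W(\mathcal S(f,\sigma))\le C\Theta\psi(\sigma)$ for all $\sigma$.
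\end{lem}

\noindent\textit{Proof.} Since $\sum_j\psi(2^{-j}\sigma)\le C\psi(\sigma)$, we may restrict attention to windows with $n\sigma/2<V\le n\sigma$. Each of them contains more than $n\sigma/2$ design points.

We use Vitali's selection argument. Around every $x_i$ take the smallest closed ball containing more than $n\sigma/2$ design points. Go through these balls in order of increasing radius, and keep a ball if it is disjoint from all those kept before. At most $2/\sigma$ balls are kept. If $x_i$ lies in one of our windows, its ball has radius at most $2h$ and meets a kept ball of no larger radius. The center $x_a$ of the latter satisfies $\|x-x_a\|\le5h$.

Take this $x_a$ as the origin and relabel as above. Let $J$ be the last index with $\|x_J\|<6h$. Then $f_i=f(\|u_i\|^r)$ vanishes for $i>J$. Expanding the tensor powers of $u_i=x_i/h-x/h$ gives
$$
\Big|\sum_i\gamma_if_iQ(u_i)\Big|\le C\max_{l\le p}\Big|\sum_{i\le J}\gamma_if_i\,(\|x_i\|/h)^l\,\nu_i^{\otimes l}\Big|,
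$$
where $\nu_i=x_i/\|x_i\|$, or $\nu_i=0$ if $x_i=0$. If $p\ge1$, then $r\le2$, so that $|x|\le5h$ and $|\nu_i|\le1$. The factors $(\|x_i\|/h)^l$ are nondecreasing and at most $6^l$. Summation by parts therefore bounds the right side by
$$
C\max_{l\le p}\ \sup_{b\in T_a(f,\sigma)}\Big|\sum_i\gamma_ib_i\nu_i^{\otimes l}\Big| .
$$

The process $b\mapsto|\sum_i\gamma_ib_i\nu_i^{\otimes l}|$ satisfies the increment condition of Inequality A.1(b). The set $T_a(f,\sigma)$ lies in the ball of radius $C\Theta\sqrt{n\sigma}$. A union bound over the at most $2(p+1)/\sigma$ pairs $(a,l)$ finishes the proof. $\Box$

\subsection{The upper bounds}

We shall split the kernel into a Lipschitz part and a small remainder. One lemma is needed for each.

\begin{lem}
Let $f$ be Lipschitz and vanish on $[1,\infty)$, with $|f'(t)|\le(1-t)^{q-1}$ almost everywhere on $(0,1)$. Then $\W(\mathcal S(f,\sigma))\le C\Gamma^q\psi(\sigma)$. The same bound holds for $f(t)=k(t^{1/r})$, if $k$ is Lipschitz, vanishes on $[1,\infty)$ and satisfies (\ref{Kq}).
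\end{lem}

\noindent\textit{Proof.} Apply Lemma 1 with $y_i=x_i-x_a$. Every element of $T_a(f,\sigma)$ has the form $(f(1-Mv_i))_i$ with $v_i=\ip w{z_i}_+1\{i\le J\}$. As $M\ge r$, we have $v_i\le(1-\|u_i\|)_+$. So $v^q$ belongs to the set $T$ of Proposition 1. Furthermore $f(1)=0$ and
$$
|f(1-Mv_i)-f(1-Mv_i')|\le M^q|v_i^q-(v_i')^q| .
$$
The Sudakov--Fernique inequality gives $\W(T_a(f,\sigma))\le2M^q\W(T)\le C\Gamma^q\psi(\sigma)$. Lemma 2 now proves the first claim.

For the second, write $k=\sum_{j\ge0}k_j$ with $k_j(s)=k(s\vee2^{-j-1})-k(s\vee2^{-j})$. Put $c_j=\min(1,2^{1-j})$. The function $k_0$ is constant on $[0,1/2]$ and satisfies (\ref{Kq}). For $j\ge1$ the function $s\mapsto k_j(c_js)$ is $2^{1-j}$-Lipschitz, constant on $[0,1/4]$ and zero on $[1/2,\infty)$. Hence $k_j(c_js)=C2^{-j}f_j(s^r)$ for all $j\ge0$, with $f_j$ as in the first claim. Passing from the bandwidth $h$ to $c_jh$ does not increase $V$, and $|Q(c_j\,\cdot)|\le|Q|$. It remains to sum over $j$. $\Box$

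\begin{lem}
Let $q=1$, and suppose that $r$ is even or $d\ge n$. Let $f$ be bounded, nonincreasing and zero on $[1,\infty)$. Put $\omega=\omega_f(\delta)$ and $\bar f(t)=\delta^{-1}\int_t^{t+\delta}f(s)\,ds$. Then
$$
\W(\mathcal S(f-\bar f,\sigma))\le C\sqrt m\,\omega\,\psi(\sigma).
$$
\end{lem}

\noindent\textit{Proof.} We have $0\le f-\bar f\le\omega$, and both functions vanish on $[1,\infty)$. Thus $T=T_a(f-\bar f,\sigma)$ lies in the ball of radius $\omega\sqrt{n\sigma}$. By Lemma 2 it is enough to bound $\W(T)$. If $d\ge n$, the Cauchy--Schwarz inequality gives $\W(T)\le\sqrt n\,\omega\sqrt{n\sigma}$, as required.

Now let $r$ be even and $m=d<n$. We claim that for $0<\epsilon\le1$ the set $T$ can be covered by $(C/\epsilon)^{Cd}$ balls of radius $C\epsilon\omega\sqrt n$. Dudley's entropy bound then gives
$$
\W(T)\le C\omega\sqrt n\int_0^{\sqrt\sigma}\sqrt{d\log(C/\epsilon)}\,d\epsilon\le C\sqrt d\,\omega\,\psi(\sigma).
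$$

Rounding $J$ down to a multiple of $\lceil\epsilon^2n\rceil$ moves an element of $T$ by at most $\epsilon\omega\sqrt n$. It leaves at most $\epsilon^{-2}+1$ values of $J$, so we may fix $J$. Write $t_i=\|u_i\|^r$. It suffices to cover the vectors $(F(t_i))_{i\le J}$ allowed by (\ref{chart}), separately for $F=f$ and $F=\bar f$. Both functions are monotone and satisfy
\begin{equation}\label{coarse}
|F(s)-F(t)|\le\omega\,(1+|s-t|/\delta).
\end{equation}

By Lemma 1, $t_i=1-M\ip w{z_i}$ for $i\le J$, where $M\le C\sqrt d\,\delta$. On the span of the $z_i$, the norm $(n^{-1}\sum_i\ip y{z_i}^4)^{1/4}$ has Gaussian mean at most $3^{1/4}$. Apply Proposition A.1 to this norm, with $d\le2^j<2d$. It divides our vectors $(t_i)$ into at most $4^d$ classes, such that in each class
$$
\sum_{i\le J}(t_i-t_i^0)^4\le Cn\delta^4
$$
for a fixed member $(t_i^0)$. By (\ref{coarse}), the differences $\Delta_i=F(t_i)-F(t_i^0)$ satisfy $\sum_{i\le J}\Delta_i^4\le Cn\omega^4$. Truncating them at $\pm\omega/\epsilon$ therefore moves the vector $\Delta$ by at most $C\epsilon\omega\sqrt n$.

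Since $r$ is even, all functions $y\mapsto\|y-x\|^r/h^r$ lie in one linear space of dimension $rd+1$. The truncated $\Delta_i$ is a fixed monotone function of $t_i$. By Lemma A.3 the truncated vectors of one class can be covered by $(C/\epsilon^2)^{Cd}$ balls of radius $\epsilon\omega\sqrt n$. This proves the claim. $\Box$\medskip

\noindent\textit{Proof of Theorem 1(a) and Theorem 2.} Let $\mathcal S(\sigma)$ denote the set $\mathcal S(\cdot,\sigma)$ formed with the function $t\mapsto k(t^{1/r})$. Take $\Theta=\Lambda$ and $q=1$ for Theorem 1, and $\Theta=1$ for Theorem 2. We first show that
\begin{equation}\label{width}
\W(\mathcal S(\sigma))\le C\Theta\psi(\sigma),\qquad0<\sigma\le1 .
\end{equation}
For Theorem 2, and for $\kappa$-Lipschitz $k$ in Theorem 1, this follows from Lemma 3.

In the remaining cases let $s_0=1/(2\kappa)$ and $f(t)=k(t^{1/r}\vee s_0)$. The map $t\mapsto t^{1/r}\vee s_0$ is $C$-Lipschitz, so $\omega_f(\delta)\le C\omega_k(\delta)$. Decompose
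$$
k(s)=\{k(s)-k(s\vee s_0)\}+\bar f(s^r)+(f-\bar f)(s^r).
$$
The first term is $\kappa$-Lipschitz, and $\bar f$ has Lipschitz constant at most $\omega_f(\delta)/\delta$. By Lemmas 3 and 4 the three terms contribute at most $C\psi(\sigma)$ times
$$
\Gamma,\qquad\Gamma\omega_k(\delta)/\delta\qquad\text{and}\qquad\sqrt m\,\omega_k(\delta).
$$
Each of these is at most $2\Lambda$, so (\ref{width}) holds.

The set $\mathcal S(\sigma)$ lies in the ball of radius $C\sqrt{n\sigma}$. By (\ref{sg}) we may apply Inequality A.1(b) to the process $b\mapsto\sum_i\varepsilon_ib_i$. We do so on $\mathcal S(2^{-j})$ with $s=t+j+1$, for each $j\ge0$. Outside an event of probability at most $e^{-t}$, all windows with $2^{-j-1}n<V\le2^{-j}n$ then satisfy
$$
\eta_n(x,h)\le C\Theta\psi(2^{-j})+C\sqrt{2^{-j}n(t+j+1)}\le C\Theta\sqrt{V\log(en/V)}+C\sqrt{Vt}.
$$
If $V=0$, then $\eta_n(x,h)=0$. $\Box$\medskip

\noindent\textit{Proof of Corollary 2.} The suprema involved may be restricted to rational $(x,h)$, by approximating each ball from inside. Let $\hat\sigma$ be the supremum of $N(x,h)/n$ over the balls in question. The relative deviation inequality for VC classes \cite[Theorem 5.1]{BBL}, applied to balls, gives
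$$
\PP\{\hat\sigma>2\sigma+s\}\le4(2n+1)^{d+1}e^{-ns/4},\qquad s>0 .
$$
Hence $\E\hat\sigma\le C\sigma$. Symmetrize, and apply Theorem 1(a) with Rademacher errors, conditionally on the sample. This bounds the expectation in question by $C\Lambda\,\E\psi(\hat\sigma)$. By concavity the latter is at most $C\Lambda\psi(\sigma)$. $\Box$

\subsection{The lower bound}

We construct a design for which, for every $s>0$,
\begin{equation}\label{low}
\E\sup_{x,h}\Big|\sum_i\varepsilon_ik(\|u_i\|)\Big|\ge c\sqrt{mn}\,\big\{k(s)-k\big((1+\delta)^{1/r}s\big)\big\}.
\end{equation}
It consists of $m'$ sites $y_j$, with $m/2<m'\le m$, each repeated $\lfloor n/m'\rfloor$ times. Let $G_j$ be the sum of the errors at $y_j$, scaled to have variance one. Any leftover points are placed arbitrarily. Our choice of $x$ will depend on $G=(G_j)$ only, so the leftover points contribute zero in expectation. It therefore suffices to show that each $\E[G_jk(\|y_j-x\|/h)]$ is at least $c$ times the expression in braces.

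Suppose first that $r>2$ and $m\ge2$. Let the sites be the first $m$ unit vectors, and put $x=\delta\sum_j\operatorname{sign}(G_j)y_j$. Then $\|x-y_j\|$ equals $D_-$ if $G_j>0$ and $D_+$ if $G_j<0$, where
$$
D_\pm^r=(m-1)/m+(1\pm\delta)^r .
$$
We have $0<D_-^r\le2$ and $D_+^r-D_-^r\ge2\delta$, so $(D_+/D_-)^r\ge1+\delta$. For $h=D_-/s$ the expectation equals $\{k(s)-k(sD_+/D_-)\}/\sqrt{2\pi}$, which is enough.

In the other cases $\delta=m^{-1/2}$. Let $m'$ be a power of two, and let the $y_j\in\{-1,1\}^{m'}$ be the rows of a Hadamard matrix $H$. The vector $H^\top G/\sqrt{m'}$ is standard normal. Let $x$ be its vector of signs, and put $U_j=\ip x{y_j}/\sqrt{m'}$. Then $U_j$ is a normalized Rademacher sum, and
$$
\E[G_j\mid x]=\sqrt{2/\pi}\,U_j,\qquad\|x-y_j\|^r=2^{r-1}\big(m'-\sqrt{m'}\,U_j\big).
$$
Thus $k(\|x-y_j\|/h)=F(U_j)$, where
$$
F(u)=k\Big(h^{-1}\big\{2^{r-1}(m'-\sqrt{m'}\,u)\big\}^{1/r}\Big),\qquad|u|\le\sqrt{m'},
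$$
is nondecreasing. Choose $h$ so that the argument of $k$ equals $s$ at $u=1/2$. At $u=-1/2$ it is then at least $(1+\delta)^{1/r}s$. The Paley--Zygmund inequality gives $\PP\{|U_j|\ge1/2\}\ge3/16$. By symmetry,
$$
\E[U_jF(U_j)]=\tfrac12\E\big[|U_j|\{F(|U_j|)-F(-|U_j|)\}\big]\ge\tfrac3{64}\{F(\tfrac12)-F(-\tfrac12)\}.
$$
This establishes (\ref{low}).

Let $\Delta$ be the supremum over $s$ of the expression in braces in (\ref{low}), and let $s_0=1/(2\kappa)$. A subinterval of $[s_0,\infty)$ of length $\delta$ is covered by $C$ intervals of the form $[s,(1+\delta)^{1/r}s]$. Together with (K.ii) this gives $\omega_k(\delta)\le\kappa\delta+C\Delta$. It also gives $1/2\le k(s_0)-k(1)\le C\Delta/\delta$. Hence $\omega_k(\delta)\le C\Delta$, and Theorem 1(b) follows. $\Box$

\section{Application to local polynomial regression estimators}

\textit{In this section $r=2$, so $E$ is $\R^d$ or a separable Hilbert space. The profile satisfies (K.i) and (K.ii), and $Y_i=g(x_i)+\varepsilon_i$ with errors as in (\ref{sg}).}

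\subsection{The estimator}

Write $K_i=k(\|u_i\|)$ and suppose that $S=S(x,h)=\sum_iK_i$ is positive. For $\lambda\ge0$ let $\widehat Q$ minimize
$$
\frac1S\sum_{i=1}^nK_i\{Y_i-Q(u_i)\}^2+\lambda|Q-Q(0)|^2
$$
over $\mathcal P_p$, and put $\hat g_{n,h}(x)=\widehat Q(0)$. The choice $\lambda=0$ gives the usual local polynomial estimator. We allow $\lambda>0$ because in high dimension there may be more coefficients than observations. Consider the bilinear form
$$
\mathcal B(Q,P)=\frac1S\sum_iK_iQ(u_i)P(u_i)+\lambda\ip{Q-Q(0)}{P-P(0)} .
$$
Assume that the corresponding operator is invertible. Let $Q^*$ solve $\mathcal B(Q^*,P)=P(0)$ for all $P$. The normal equations give
\begin{equation}\label{rep}
\hat g_{n,h}(x)=\frac1S\sum_iK_iQ^*(u_i)Y_i .
\end{equation}

Set $\tau=\tau(x,h)=|Q^*|$. This is the norm of the first column of the inverse Gram matrix, and it can be computed from the design. For $p=0$ it equals $1$. For $\lambda=0$ and a univariate continuous positive design density, it is eventually bounded on the range of $(x,h)$ considered in \cite{DEM}, by the convergence of the Gram matrix proved there. For $0<\lambda\le1$, use $|Q(0)|\le|Q(u_i)|+\sqrt p\,|Q-Q(0)|$ for the points in the window. This gives $\lambda|Q|^2\le(2p+2)\mathcal B(Q,Q)$. In that case the operator is invertible for every design, and $\tau\le(2p+2)/\lambda$.

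We measure the local smoothness of $g$ by
$$
b(x,h)=\inf_{P\in\mathcal P_p:\,P(0)=g(x)}\Big\{\sup_{\|u\|<1}|g(x+hu)-P(u)|+\sqrt\lambda\,|P-P(0)|\Big\}.
$$
This is at most the modulus of continuity of $g$ at $h$. For $\lambda=0$ and $d<\infty$ it is also at most the Taylor remainder of order $p$, when $g$ is smooth enough.

\subsection{Uniform in bandwidth consistency}

\begin{theo}
For every design and every $t>0$, the following holds with probability at least $1-e^{-t}$. For all $x$, $h$ and $\lambda$ such that $S>0$ and $\mathcal B$ is invertible,
\begin{equation}\label{lp}
|\hat g_{n,h}(x)-g(x)|\le\sqrt\tau\,b(x,h)+\frac{C\tau}S\Big(\Lambda\sqrt{N\log(en/N)}+\sqrt{Nt}\Big),
\end{equation}
where $C$ depends only on $p$ and $\kappa$. If $k(s)=(1-s^a)_+^q$ with $a\ge1$ and $q\ge2$, the second term may be replaced by
\begin{equation}\label{lp2}
C\tau\sqrt{\frac{\log(en/S)+t}S},
\end{equation}
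where $C$ depends only on $p$, $a$ and $q$.
\end{theo}

\noindent\textit{Proof.} If $P(0)=g(x)$, then $g(x)=\mathcal B(Q^*,P)$. By (\ref{rep}),
\begin{align*}
\hat g_{n,h}(x)-g(x)={}&\frac1S\sum_iK_iQ^*(u_i)\{g(x_i)-P(u_i)\}-\lambda\ip{Q^*-Q^*(0)}{P-P(0)}\\
&+\frac1S\sum_i\varepsilon_iK_iQ^*(u_i).
\end{align*}
We have $\mathcal B(Q^*,Q^*)=Q^*(0)\le\tau$. The Cauchy--Schwarz inequality and minimization over $P$ bound the first line by $\sqrt\tau\,b(x,h)$ in absolute value. The second line is at most $\tau\eta_n(x,h)/S$ in absolute value, so (\ref{lp}) follows from Theorem 1(a).

If $k(s)=(1-s^a)_+^q$, then $k/(qa^q)$ satisfies (\ref{Kq}). Also $V\le S$, since $2q-2\ge q$. Theorem 2 gives (\ref{lp2}). $\Box$\medskip

For $p=0$ and $g=0$, inequality (\ref{lp}) is the same as (\ref{upper}). The factor $\Lambda$ in it is therefore sharp. The bound (\ref{lp2}) covers the biweight, triweight and tricube kernels. Taking $t=2\log n$ in it and using the Borel--Cantelli lemma, we obtain the following.

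\begin{cor}
Let $k(s)=(1-s^a)_+^q$ with $a\ge1$ and $q\ge2$, and fix $p$. Let the dimension $d_n\le\infty$, the design and the regression function vary with $n$. Assume that the regression functions have a common modulus of continuity that tends to $0$ at $0$. If $h_n\to0$ and $S_n/\log n\to\infty$, then for every $\tau_0<\infty$, with probability one,
$$
\sup\big\{|\hat g_{n,h}(x)-g(x)|:\ h\le h_n,\ S(x,h)\ge S_n,\ \tau(x,h)\le\tau_0\big\}\longrightarrow0 .
$$
The restriction on $\tau$ can be dropped if $p=0$, or if $\lambda\in(0,1]$ is fixed.
\end{cor}

An empty supremum is read as $0$. Random designs are included, provided that the errors are independent and satisfy (\ref{sg}) conditionally on the design. In the setting of \cite{DEM}, $S(x,h)$ is of order $nh$. Our condition on $S_n$ is thus the counterpart of their condition $nh/\log n\to\infty$, and it does not have to be strengthened as the dimension grows.

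\paragraph{Remark.}
For $p=0$ the bound (\ref{lp2}) on the stochastic error also holds for the Gaussian kernel. Indeed,
$$
e^{-s^2}=\int_0^\infty(1-s^2/y)_+^2\;\tfrac12y^2e^{-y}\,dy ,
$$
so this kernel is an average of biweight kernels over bandwidths. The biweight bound holds for all bandwidths on one event, and $S\mapsto\sqrt{S(\log(en/S)+t)}$ is concave on $[0,n]$. Jensen's inequality gives the claim.

\section{Appendix}

We state here the known results used above. The first is the generic chaining bound, combined in part (b) with the majorizing measure theorem. See \cite[Sections 2.2 and 2.4]{Ta}. Dudley's bound and the Gaussian comparison inequality may be found in \cite{LT}.\medskip

\noindent\textbf{Inequality A.1} \textit{Let $T\subset\R^n$ be bounded.}

\textit{(a) If the sets $T_j\subset\R^n$ have at most $\exp(C_02^j)$ elements, then}
$$
\W(T)\le C\sup_{a\in T}\Big\{|a|+\sum_{j\ge0}2^{j/2}\operatorname{dist}(a,T_j)\Big\},
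$$
\textit{where $C$ depends only on $C_0$.}

\textit{(b) Let $(X_a)_{a\in\R^n}$ be a continuous process with $X_0=0$ and}
$$
\PP\{|X_a-X_b|>y\}\le2\exp\big(-y^2/(4|a-b|^2)\big),\qquad y>0 .
$$
\textit{Then, with a universal constant $C$, for all $s\ge1$,}
$$
\PP\Big\{\sup_{a\in T}|X_a|>C\Big(\W(T)+\sqrt s\,\sup_{a\in T}|a|\Big)\Big\}\le e^{-s}.
$$

The next statement combines two results. The dual Sudakov inequality \cite[Section 3.3]{LT} covers the Euclidean ball by $2^{2^j}$ balls of radius $C2^{-j/2}\E\|G\|_*$ in any norm $\|\cdot\|_*$. Talagrand's theorem on $2$-convex bodies \cite[Section 4.1]{Ta} then bounds the functional $\gamma_{2,2}$ of this ball by $C\,\E\|G\|_*$.\medskip

\noindent\textbf{Proposition A.1} \textit{Let $\|\cdot\|_*$ be a norm on a finite dimensional Euclidean space, and let $G$ be a standard normal vector there. There are sets $U_j$ with at most $2^{2^j}$ elements such that, with a universal constant $C$,}
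$$
\sup_{|y|\le1}\ \sum_{j\ge0}2^j\min_{y'\in U_j}\|y-y'\|_*^2\le C\,(\E\|G\|_*)^2 .
$$

The following entropy estimate for ellipsoids is standard; compare \cite[Section 2.5]{Ta}.\medskip

\noindent\textbf{Lemma A.1} \textit{Let $B$ be an operator between finite dimensional Euclidean spaces. Let $e_j(B)$ be the least radius for which $12^{2^j}$ closed balls cover the image of the unit ball. Then $\sum_{j\ge0}2^je_j(B)^2\le C\|B\|_{HS}^2$.}\medskip

\noindent\textit{Proof.} Form the eigenvalues $\lambda_i$ and the spaces $H_l$ of Section 3.1 from $B^*B$. For $l<j$ take a $2^{l-j}$-net of the unit ball of $H_l$. The product of these nets has at most $\prod_{l<j}(3\cdot2^{j-l})^{2^l}\le12^{2^j}$ points. Hence $e_j(B)^2\le\sum_{l\le j}4^{l-j}\lambda_{2^l}$. Now use $\sum_l2^l\lambda_{2^l}\le2\|B\|_{HS}^2$. $\Box$\medskip

\noindent\textbf{Lemma A.2} (Lewis \cite{Le}) \textit{Let $1<s<\infty$. Every subspace of $\ell_s$ of dimension at most $m$ carries a Euclidean norm such that $|y|\le\|y\|_s\le m^{|1/2-1/s|}|y|$.}\medskip

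The last lemma is the covering bound for VC subgraph classes \cite[Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18]{VW}. Monotone transformations of the coordinates do not increase the VC index.\medskip

\noindent\textbf{Lemma A.3} \textit{Let $\mathcal L\subset\R^J$ be a linear space of dimension at most $D$, where $D\ge1$. Let $F_1,\ldots,F_J$ be monotone functions with values in $[-M,M]$. For $0<\epsilon\le1$, the set $\{(F_i(t_i))_{i\le J}:t\in\mathcal L\}$ can be covered by $(C/\epsilon)^{CD}$ Euclidean balls of radius $\epsilon M\sqrt J$, where $C$ is universal.}

\end{document}
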